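# STOCHASTIC APPROXIMATION WITH GAUSSIAN PROCESS RESTARTS BEYOND THE KIEFER-WOLFOWITZ RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yan, Shen, and Jiang proposed to restart Kiefer-Wolfowitz stochastic approximation (SA) at the maximizer of a Gaussian process (GP) surrogate. They left open its rate of convergence, and whether its random sampling step can be dropped. We answer both questions for fixed unimodal objectives of finite smoothness $\beta>2$, which need not lie in the function space of the GP. Without random sampling, and with tuning sequences that decay slowly at first, the iterates converge with arbitrarily high probability. They satisfy a bias-free central limit theorem at rate $n^{-1/2+\gamma}$, for any difference exponent $\gamma\in(1/(2\beta),1/4)$. Ordinary central differences and a fixed Gaussian kernel thus come arbitrarily close to the minimax exponent $(\beta-1)/(2\beta)$ in every dimension. With random sampling, the algorithm almost surely fails to converge on a dense set of smooth, strongly concave objectives.

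## 1 INTRODUCTION

Stochastic approximation (SA) goes back to Robbins and Monro (1951), and its finite-difference version to Kiefer and Wolfowitz (1952). The Kiefer-Wolfowitz (KW) algorithm locates a maximizer with error $O_p(n^{-1/3})$ in any dimension. The bias of the central difference generally prevents a faster rate, however smooth the objective is. Fabian (1967) and Polyak and Tsybakov (1990) designed gradient estimators that cancel this bias and reach $n^{-(\beta-1)/(2\beta)}$ for objectives of smoothness $\beta$. No algorithm does better uniformly over that class (Chen 1988; Polyak and Tsybakov 1990).

Yan et al. (2021) took another route. Their algorithm, SAwGP, keeps the central differences, periodically fits a Gaussian process (GP) to all past observations, and restarts SA at the maximizer of the fit. For the sake of their convergence argument, it also draws a random point near each restart. Their experiments suggest a rate better than that of SA. They ask for a proof of the rate, and conjecture that the version without random points, SAwGP-simple, also converges.

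The difficulty is that SA is meant for objectives with a few derivatives. For the Gaussian kernel, both the sample paths and the members of the reproducing kernel Hilbert space (RKHS) are entire functions. Rates for local GP-based search assume that the objective is a sample path or lies in the RKHS (Wu et al. 2023; von Rohr et al. 2026). The latter paper also treats Matérn kernels, with exponents that deteriorate with the dimension. Bounds for misspecified kernels contain the uniform distance from the objective to an RKHS ball (Bogunovic and Krause 2021; Maran and Szepesvári 2026). For a fixed Gaussian kernel, such approximation errors typically decay only logarithmically in the radius of the ball (Smale and Zhou 2003).

In this paper we show that SAwGP-simple overcomes the misspecification by itself. Its samples contract toward the maximizer fast enough to make the squared model errors summable. The surrogate then combines differences taken at all past widths, which cancels their bias to the required order. To our knowledge, this is the first polynomial rate for a search driven by a fixed Gaussian kernel on general finitely smooth objectives. We also show that random sampling breaks this mechanism, so that theorem 1 of Yan et al. (2021) does not hold for a fixed objective under its stated assumptions.

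Several earlier ideas enter the proof. Dong et al. (2021) used the online prediction error of a greedily maximized model to certify local optimality. Liu et al. (2023) showed that linear bandits tolerate a model error proportional to the optimality gap. Barthelmé et al. (2023) related GP regression at small scales to polynomial regression. Lai and Robbins (1981) showed that the fluctuations of a scalar SA scheme carry just enough information to estimate its slope, and we need a multivariate counterpart.

Section 2 states the problem and two regression lemmas. Section 3 describes the algorithms and the results, which are proved in Section 4. Section 5 concludes.

## 2 PROBLEM FORMULATION

We wish to maximize a fixed function $h$ over a compact box $\mathbb X\subset\mathbb R^d$ from noisy observations $Y(x)$. The maximizer $\theta$ is interior. Fix $c>0$ with $\theta+[-c,c]^d\subset\mathbb X$. All observations are taken in $\mathbb X^+:=\mathbb X+[-c,c]^d$. We write $|\cdot|$ for Euclidean norms of vectors and matrices.

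### 2.1 KW Type SA

With $\Pi_{\mathbb X}$ the Euclidean projection, the KW iteration is

$$X_{n+1}=\Pi_{\mathbb X}\big(X_n+a_n\hat\nabla h(X_n)\big),\qquad \hat\nabla_i h(X_n)=\frac{Y(X_n+c_ne_i)-Y(X_n-c_ne_i)}{2c_n}.\tag{1}$$

**Assumption 1** The objective satisfies the following conditions.

- (i) $h$ is twice continuously differentiable near $\mathbb X^+$.
- (ii) For some $\lambda>0$, $\nabla h(x)\cdot(\theta-x)\ge\lambda|x-\theta|^2$ on $\mathbb X$.
- (iii) For some $\beta>2$, $h$ differs from a polynomial by $O(|x-\theta|^\beta)$.

These hold for every strongly concave function of Hölder smoothness $\beta$ maximized at $\theta$. They imply $h(\theta)-h(x)\ge\lambda|x-\theta|^2/2$ on $\mathbb X$, and $H:=-\nabla^2h(\theta)\succeq\lambda I$.

**Assumption 2** For some $a>0$, $N,M\ge1$ and $1/(2\beta)<\gamma<1/4$,

$$c_n=c\,(1+n/N)^{-\gamma},\qquad a_n=a\,c_M^2\,(1+n/M)^{-1}.$$

These are the usual sequences of orders $n^{-\gamma}$ and $n^{-1}$, with offsets $N$ and $M$. They meet the step size conditions of Yan et al. (2021), and $a_n\le ac_n^2$.

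### 2.2 GP Regression

**Assumption 3** The observation errors are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known.

The GP has constant mean $\mu$ and covariance $k(x,y)=\tau^2\exp\{-\sum_i\alpha_i(x_i-y_i)^2\}$, for arbitrary fixed $\tau,\alpha_i>0$. The surrogate is the posterior mean

$$S(x)=\mu+\boldsymbol k(x)^\intercal(\boldsymbol K+\sigma^2I)^{-1}(\boldsymbol Y-\boldsymbol\mu).\tag{2}$$

In all lemmas and proofs we take $\theta=0$, $\mu=0$ and $\sigma=1$. This amounts to a translation and to replacing $(h,\tau,a)$ by $((h-\mu)/\sigma,\tau/\sigma,a\sigma)$.

Let $\mathcal H$ be the RKHS of $k$, with norm $\|\cdot\|$. Each derivative of $\varphi\in\mathcal H$ is bounded by a constant times $\|\varphi\|$. With $G(x):=\exp\{-\sum_i\alpha_ix_i^2\}$, the functions $\psi_\nu=\tau G\prod_i((2\alpha_i)^{\nu_i}/\nu_i!)^{1/2}x_i^{\nu_i}$ form an orthonormal basis (Steinwart et al. 2006). Writing $|\nu|=\sum_i\nu_i$ and $\bar\alpha=\max_i\alpha_i$, the exponential series gives

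$$\sum_{|\nu|\ge m}\psi_\nu(x)^2\le\Psi_m(x):=\tau^2(2\bar\alpha|x|^2)^m/m!.\tag{3}$$

Suppose data arrive in adaptively chosen batches $t=1,2,\dots$, each of at most $2d+1$ points of $\mathbb X^+$. Let $\varphi[t]$ be the vector of values of $\varphi$ on batch $t$, and $\xi_t$ the noise vector. The surrogate $S_n$ after $n$ batches minimizes

$$\mathcal L_n(\varphi):=\|\varphi\|^2+\sum_{t\le n}|h[t]+\xi_t-\varphi[t]|^2 .$$

Hence $\mathcal L_n(\varphi)=\mathcal L_n(S_n)+\|\varphi-S_n\|_n^2$, where $\|\varphi\|_n^2:=\|\varphi\|^2+\sum_{t\le n}|\varphi[t]|^2$.

Fix $f\in\mathcal H$ and a closed subspace $Q\subseteq\mathcal H$. Let $f+g_n^Q$ minimize $\mathcal L_n$ over $f+Q$. Define the model error and the prediction error by

$$r_t:=(h-f)[t],\qquad b_t^Q:=(h-f-g_{t-1}^Q)[t].$$

We drop the superscript when $Q=\mathcal H$. Thus $g_n=S_n-f$, and $g_n^Q$ is the $\|\cdot\|_n$-orthogonal projection of $g_n$ onto $Q$. Let $K_n^Q$ be the Gram matrix of the evaluation functionals on $Q$ at all points of the first $n$ batches. Put $\Gamma_n^Q:=\log\det(I+K_n^Q)$ and $T_n^Q:=\operatorname{tr}K_n^Q$.

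The next two lemmas adapt the ridge regression identity of Zhdanov and Kalnishkan (2013) and the information gain bound of Vakili et al. (2021).

**Lemma 1** Let $\kappa:=1/(2+2(2d+1)\tau^2)$ and $u>0$. With probability at least $1-2e^{-u}$, for all $n$,

$$\|g_n^Q\|_n^2+\kappa\sum_{t\le n}|b_t^Q|^2\le\|f\|^2+\tfrac32\sum_{t\le n}|r_t|^2+2\Gamma_n^Q+12u.$$

*Proof.* Omit the superscripts. Let $W_t$ be the Gram matrix of the evaluations of batch $t$ on $(Q,\|\cdot\|_{t-1})$, and $J_t:=(I+W_t)^{-1}$. Then $2\kappa I\preceq J_t\preceq I$, and Schur complements give $\Gamma_n=\sum_{t\le n}\log\det(I+W_t)$.

Batch $t$ raises the minimum of the loss by $(\xi_t+b_t)^\intercal J_t(\xi_t+b_t)$, and raises the loss of $f$ by $|\xi_t+r_t|^2$. Therefore

$$\|g_n\|_n^2\le\|f\|^2+\sum_{t\le n}\big\{\xi_t^\intercal(I-J_t)\xi_t+2\xi_t\cdot(r_t-J_tb_t)+|r_t|^2-b_t^\intercal J_tb_t\big\}.$$

For $0\preceq B\preceq I$ we have $\mathbb Ee^{\xi^\intercal B\xi/4}\le e^{\operatorname{tr}B/2}$. Also $\operatorname{tr}(I-J_t)\le\log\det(I+W_t)$. By the maximal inequality for nonnegative supermartingales, the first terms sum to at most $2\Gamma_n+4u$ for all $n$, except with probability $e^{-u}$. Similarly, $\mathbb Ee^{\xi\cdot v/4}=e^{|v|^2/32}$ bounds the sum of the second terms by $\frac14\sum|r_t-J_tb_t|^2+8u$. Finally, $|r_t-J_tb_t|^2\le2|r_t|^2+2b_t^\intercal J_tb_t$. ∎

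**Lemma 2** For every integer $m\ge1$, $\Gamma_n^Q\le m^d\log(1+T_n^Q)+\sum_x\Psi_m(x)$, where $x$ runs over the sampled points. In particular, $\Gamma_n=O(\log^{d+1}n)$ uniformly over designs.

*Proof.* Let $Q'$ be the intersection of $Q$ with the closed span of $\{\psi_\nu:|\nu|\ge m\}$. It has codimension at most $m^d$ in $Q$. So $K_n^Q=K'+K''$, where $K'$ is the Gram matrix on $Q'$ and $K''\succeq0$ has rank at most $m^d$. Use $\Gamma_n^Q\le\log\det(I+K'')+\operatorname{tr}K'$ and Eq. (3). For the last claim take $m$ of order $\log n$. ∎

## 3 ALGORITHM

### 3.1 SAwGP and SAwGP-simple

The algorithm of Yan et al. (2021) is as follows.

**Step 0. Initialization:** Choose a period $\eta$, a sampling radius $\varrho>0$ and $X_1\in\mathbb X$. Set $n=1$.

**Step 1. SA iteration:** Output $X_n$. Observe $Y$ at $X_n$ and at $X_n\pm c_ne_i$, $i=1,\dots,d$. Compute $X_{n+1}$ by Eq. (1).

**Step 2. GP regression:** If $\eta$ divides $n$, carry out the two substeps below. In either case, increase $n$ by one and go to Step 1.

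- **Step 2.1. Restart:** Replace $X_{n+1}$ by a maximizer over $\mathbb X$ of the surrogate (2) built from all data. Ties are broken by a fixed measurable rule.
- **Step 2.2. Random sampling:** Observe $Y$ at a uniform point of $\mathscr B(X_{n+1},\varrho)\cap\mathbb X$, where $\mathscr B$ denotes the closed ball.

SAwGP includes Step 2.2, and SAwGP-simple omits it.

### 3.2 Convergence of SAwGP-simple

Define

$$v_\gamma:=(1-2\gamma)\prod_{\substack{j\text{ odd}\\3\le j<1/(2\gamma)}}\left(\frac{1-\gamma(j+1)}{\gamma(j-1)}\right)^2 .$$

**Theorem 1** Suppose Assumptions 1–3 hold, $\eta\ge2$ and $\delta\in(0,1)$. There is an $N_0$, and for each $N\ge N_0$ an $M_0$, with the following property. For every $M\ge M_0$ and $X_1\in\mathbb X$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ on which the output of SAwGP-simple satisfies

$$|X_n-\theta|=O\big(n^{-1/2+\gamma}\sqrt{\log\log n}\big).$$

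Moreover, conditionally on $\mathcal E$,

$$\sqrt n\,c_n\,(X_n-\theta)\Rightarrow\mathcal N\big(0,\tfrac12\sigma^2v_\gamma H^{-2}\big).\tag{4}$$

As $\gamma$ decreases to $1/(2\beta)$, the exponent $1/2-\gamma$ increases to the minimax exponent $(\beta-1)/(2\beta)$. The KW rate is therefore beaten whenever $\beta>3$. For example, if $\beta>5$ and $\gamma=1/10$, the error has order $n^{-2/5}$. The iteration (1) alone, with the same widths, generally has a bias of order $n^{-1/5}$.

For $\gamma=1/6$, the value used by Yan et al. (2021), the covariance in Eq. (4) equals that of KW with the ideal matrix gain $(1-2\gamma)H^{-1}/n$. SAwGP-simple attains it without knowing $H$ and without asymptotic bias. The step size does not appear in the limit.

### 3.3 Nonconvergence of SAwGP

**Theorem 2** Suppose Assumption 3 holds and $\mathbb X\not\subset\mathscr B(\theta,\varrho)$. Let $h_0$ be infinitely differentiable and strongly concave near $\mathbb X^+$, with maximizer $\theta$, and let $j\ge2$. Arbitrarily close to $h_0$ in $C^j(\mathbb X^+)$ there is a function $h$ with the same three properties for which the following holds.

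Run SAwGP on $h$ with any $\eta\ge1$, any step sizes, and any widths $c_n\le c$ tending to zero. Then, for some constant $\varrho'>0$, almost surely

$$\#\{t\le n:|X_t-\theta|>\varrho'\}=n^{1-o(1)}.$$

The same $h$ works for every smaller sampling radius.

Thus $X_n$ does not converge to $\theta$, and even $n^{-1}\sum_{t\le n}|X_t-\theta|^2$ has no polynomial rate. Theorem 1 applies to the same $h$ with any $\gamma\in(0,1/4)$.

This $h$ satisfies the assumptions of theorem 1 in Yan et al. (2021). Their argument relies on proposition 2.9 of Bect et al. (2019), which concerns an objective drawn from the prior and does not transfer to a fixed one.

## 4 PROOFS

Theorem 1 rests on three propositions. The first localizes the samples, the second shows that the surrogate learns the Hessian, and the third rules out infinitely many distant restarts.

Batch $t$ consists of the points observed at iteration $t$. A *restart* is an index $t>\eta$ with $t\equiv1\pmod\eta$. The restarts divide the iterations into *epochs*, and $t^\circ$ denotes the first index in the epoch of $t$. Put $\rho_t:=|X_t|$ and $w_t:=(tc_t^2)^{-1/2}$. Let $\chi_t$ be one plus the sum of $|\xi_s|$ over the epoch of $t$. Since $h$ is Lipschitz and $\Pi_{\mathbb X}$ is nonexpansive,

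$$|X_t-X_{t^\circ}|\le C\chi_ta_t/c_t\le C'\chi_tc_t,\tag{5}$$

with constants independent of $N$ and $M$.

Let $\ell\ge2$ be the largest integer with $2\gamma\ell<1$. Let $\mathcal P$ be the span of $1$ and the powers $x_i^j$, $1\le i\le d$, $1\le j\le\ell$. For $\varphi\in\mathcal H$, let $P_\varphi$ be the part of its Taylor series at $0$ that lies in $\mathcal P$, and put

$$A(\varphi):=\nabla^2\varphi(0),\qquad p_i(\varphi):=\frac{\partial_i^{\ell+1}\varphi(0)}{(\ell+1)!}\,\lim_{s\to\infty}\sqrt s\,c_s^{\ell+1}.$$

The vector $p(\varphi)$ vanishes unless $1/(2\gamma)$ is an integer. We use the subspaces

$$Q_1:=\{\varphi:P_\varphi=0\},\qquad Q_2:=\{\varphi\in Q_1:A(\varphi)=0,\ p(\varphi)=0\}.$$

For $U\in\mathcal P$, let $U^\sharp\in\mathcal H$ be $G$ times the Taylor polynomial of $U/G$ of degree $\ell+1$. Then $P_{U^\sharp}=U$ and $p(U^\sharp)=0$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem, $\delta$ and $N$. Through Section 4.3, they depend neither on $M$ nor on any time index. The symbol $\iota$ denotes a positive exponent, depending only on $\beta$ and $\gamma$, that may decrease from line to line.

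### 4.1 Localization

Given $\Lambda\ge1$, call a restart $t$ *stray* if $\rho_t>\Lambda c_t$. Put $F_n:=\sum_{\text{stray }t\le n}\rho_t^4$.

**Proposition 1** There are $\Lambda$, $N_0$ and $f\in\mathcal H$, with $|h-f|=O(|x|^\beta)$, such that for $N\ge N_0$ and any $M$ the following hold with probability at least $1-\delta/2$. At every stray restart,

$$S_{t-1}(X_t)-h(X_t)\ge\lambda\rho_t^2/4.\tag{6}$$

For all $n\ge2$ and $Q\in\{\mathcal H,Q_1,Q_2\}$,

$$\|g_n^Q\|_n^2+\kappa\sum_{t\le n}|b_t^Q|^2\le\frac{\kappa\lambda^2}{128}F_n+O\big(1+\log(1+T_n^Q)\big),\tag{7}$$

$$\|g_n\|_n^2+F_n+\sum_{t\le n}|r_t|^2\lesssim\log n.\tag{8}$$

The point is that the prediction error at a stray restart outweighs the model error that its epoch adds.

*Proof.* Here $C$ and $C_0$ denote constants independent of $\Lambda,\varepsilon,N,M$.

We first construct $f$, given $\varepsilon\in(0,1]$. Choose a polynomial $P_0$ with $v:=h/G-P_0=O(|x|^\beta)$. As $\beta>2$, some continuous $v_1$ vanishing near $0$ satisfies $|v-v_1|\le\varepsilon|x|^2/2$. Take an even integer $j\ge\beta$, and approximate $v_1/|x|^j$ uniformly on $\mathbb X^+$ by a polynomial $P_1$. If the approximation is close enough, $f:=G(P_0+|x|^jP_1)$ satisfies

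$$|h(x)-f(x)|\le\omega(|x|):=\min\{\varepsilon|x|^2,C_\varepsilon|x|^\beta\}\quad\text{on }\mathbb X^+.$$

Choose $m$ so large that $\Psi_m(x)\le\omega(|x|)^2$ on $\mathbb X^+$.

By the strong law, $\sum_{t\le n}\chi_t^{2\beta}\le Cn$ for all $n$ with probability at least $1-\delta/4$. Note that $c_t\le c_n(n/t)^\gamma$ for $t\le n$, and that $4\gamma<1<2\beta\gamma$. Summation by parts then gives

$$\sum_{t\le n}(\chi_tc_t)^4\le Cnc_n^4,\qquad\sum_{t\ge1}(\chi_tc_t)^{2\beta}\le CN.$$

By Eq. (5), each point $x$ of batch $t$ has $|x|\le\rho_{t^\circ}\mathbf 1\{t^\circ\text{ stray}\}+C\Lambda\chi_tc_t$. Hence the sum of $\omega(|x|)^2$ over the first $n$ batches is at most $C\Omega_n$, where

$$\Omega_n:=\varepsilon^2F_n+\min\{\varepsilon^2\Lambda^4nc_n^4,\ C_\varepsilon^2\Lambda^{2\beta}N\}.$$

Apply Lemma 1 to the three subspaces, with $6e^{-u}=\delta/4$. With Lemma 2 this yields

$$\|g_n^Q\|_n^2+\kappa\sum_{t\le n}|b_t^Q|^2\le C_0\Omega_n+C_\varepsilon'\big(1+\log(1+T_n^Q)\big).\tag{9}$$

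Next consider a restart $t$ with $\rho_t>0$. By Assumption 1 (ii), some coordinate has $-X_{t,i}\,\partial_ih(X_t)\ge\lambda\rho_t^2/d$. The point $x=X_t-\operatorname{sign}(X_{t,i})c_te_i$ belongs to batch $t$ and to the box $\mathbb X$. It satisfies $h(x)-h(X_t)\ge\lambda c_t\rho_t/d-Cc_t^2$, whereas $S_{t-1}(x)\le S_{t-1}(X_t)$. Therefore, at every restart,

$$c_t^2\rho_t^2\le C(|b_t|^2+c_t^4).\tag{10}$$

Take $\Lambda\ge2\operatorname{diam}(\mathbb X)/c$, so that no restart $t\le N$ is stray. Given $\Lambda$, choose $\varepsilon$ with $\varepsilon^2\Lambda^4\le1$ and $C_0\varepsilon^2\le\kappa\lambda^2/128$. This gives Eq. (7). Then choose $N_0\ge4\eta$ so that the last term in Eq. (9) is at most $nc_n^4$ whenever $n\ge N\ge N_0$. This is possible because $T_n^Q\le Cn$.

We prove Eq. (6) by induction. Suppose it holds up to time $n\ge N$. Then $F_n\le16\lambda^{-2}\sum_{t\le n}|b_t|^2$, so Eq. (9) gives

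$$\|g_n\|_n^2+\sum_{t\le n}|b_t|^2\le Cnc_n^4.$$

By this and Eq. (10), the averages of $\rho_t^2$ and of $|g_n(X_t)|$ over the restarts $t\le n$ are at most $Cc_n^2$. Since $f(x)\ge h(0)-C|x|^2$, we get $\max_{\mathbb X}S_n\ge h(0)-Cc_n^2$. If $n+1$ is a stray restart, then

$$S_n(X_{n+1})-h(X_{n+1})\ge\lambda\rho_{n+1}^2/2-Cc_n^2\ge\lambda\rho_{n+1}^2/4,$$

provided $\Lambda$ was chosen large enough. That choice is legitimate because $C$ does not depend on $\Lambda$.

Finally, Eq. (8) follows from Eqs. (6) and (7) and from $\sum_{t\le n}|r_t|^2\le C\Omega_n$. ∎

From now on $N\ge N_0$ is fixed. Note that $\nabla f(0)=0$ and $\nabla^2f(0)=-H$.

### 4.2 The Gaussian Term

For $U\in\mathcal P$, let $U\langle s\rangle$ be the vector of its values at $0$ and $\pm c_se_i$. This is the batch that would be observed if $X_s=0$. Put $[U]_t^2:=\sum_{s\le t}|U\langle s\rangle|^2$.

The functions $y^{-\gamma j}$, $0\le j\le\ell$, are square integrable on $(0,1)$ and linearly independent on $(1/2,1)$. Riemann sums therefore give, for $U=u_0+\sum u_{ij}x_i^j$ and large $t$,

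$$[U]_t^2\asymp t\Big(u_0^2+\sum_{i,j}c_t^{2j}u_{ij}^2\Big).\tag{11}$$

This remains true if the sum is restricted to $s\in(t/2,t]$ and any $o(t)$ terms are deleted. With $\iota_1:=1/2-\gamma\ell>0$, it follows that $[U]_t\le1$ implies

$$\|U^\sharp\|\lesssim t^{-\iota_1},\qquad|\nabla U(0)|\lesssim w_t,\qquad|U\langle s\rangle|\lesssim t^{-\iota_1}s^{\iota_1-1/2}\quad(s\le t).\tag{12}$$

For large $t$, let $\hat P_t\in\mathcal P$ minimize $\sum_{s\le t}|\xi_s-U\langle s\rangle|^2$, and set $\hat P_t=0$ for the finitely many other $t$. Define the centered Gaussian vectors

$$z_n:=\nabla\hat P_{n^\circ-1}(0)/w_n.$$

Let $\zeta_{s,i}$ be half the difference of the errors at $X_s+c_se_i$ and $X_s-c_se_i$, so that $\zeta_s\sim\mathcal N(0,I/2)$. The odd and even parts of the regression are orthogonal. Hence $\partial_i\hat P_t(0)$ is the first coefficient in the regression of $\zeta_{s,i}$ on the powers $c_s^j$, with $j\le\ell$ odd.

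The normalized Gram matrix of this regression converges to the Cauchy matrix with entries $1/(y_j+y_{j'})$, where $y_j=1/2-\gamma j$. The first diagonal entry of its inverse is $2y_1\prod_{j\ne1}(y_1+y_j)^2/(y_1-y_j)^2=v_\gamma$. Thus $\operatorname{Cov}(z_n)\to v_\gamma I/2$.

Each coordinate of $z_n$ has the form $\sum_{s<n^\circ}\xi_s\cdot U\langle s\rangle$ with $[U]_{n^\circ-1}\lesssim1$. By Eq. (12), the weight of any fixed $\xi_s$ tends to zero. So $z_n$ is asymptotically independent of any event determined by finitely many errors. By approximation, $z_n\Rightarrow\mathcal N(0,v_\gamma I/2)$ conditionally on any event of positive probability.

**Lemma 3** For large $M$, the following hold together with probability at least $1-\delta/2$.

- (i) $|\xi_t|\lesssim\sqrt{\log t}$ and $[\hat P_t]_t\lesssim\sqrt{\log\log t}$ for all $t>M/4$.
- (ii) The sum of $\zeta_t\zeta_t^\intercal$ over the restarts $t\in(M/2,M)$ is at least $MI/(8\eta)$.
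- (iii) For all $n\ge M$, $v\in\mathbb R^d$ and $y\in\mathbb R$,
$$\sum_{n^{1/4}<s\le n^{1/2}}s^{-1}(v\cdot z_s+y)^2\gtrsim(|v|^2+y^2)\log n.$$
- (iv) For each monomial $U\in\mathcal P$, with $\Delta_s:=U^\sharp[s]-U\langle s\rangle$, and all $t\ge2$,
$$\Big|\sum_{s\le t}\xi_s\cdot\Delta_s\Big|\lesssim\Big(1+\sum_{s\le t}|\Delta_s|^2\Big)^{1/2}\sqrt{\log t}.$$

*Proof.* Items (i)–(iii) involve only the noise. It suffices to show that they hold almost surely for all large indices, with deterministic constants. Item (i) follows from Gaussian tails, Eq. (11) and the law of the iterated logarithm. Item (ii) follows from the strong law.

For (iii), Eq. (12) gives $|\operatorname{Cov}(z_s,z_t)|\lesssim(s/t)^{\iota_1}$ for $s\le t$. For fixed $(v,y)$, the sum $\sum_{s\le n}s^{-1}(v\cdot z_s+y)^2$ therefore has variance $O(\log n)$. Its mean is asymptotic to $(v_\gamma|v|^2/2+y^2)\log n$. Chebyshev's inequality along $n=\lceil e^{j^2}\rceil$ and monotonicity give the same asymptotics almost surely. Polarization makes this uniform in $(v,y)$.

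For (iv), the vectors $\Delta_s$ are bounded and predictable. Let $Z$ be the sum on the left and $V=\sum_{s\le t}|\Delta_s|^2$. Averaging $e^{yZ-y^2V/2}$ over a standard normal $y$ shows that $(1+V)^{-1/2}e^{Z^2/(2+2V)}$ is a martingale. Apply the maximal inequality. ∎

Let $\mathcal E$ be the intersection of the events in Proposition 1 and Lemma 3. The rest of the proof of Theorem 1 is deterministic on $\mathcal E$.

### 4.3 Learning the Hessian

Call a restart $t>M$ *far* if $\rho_t>1/\log t$, and call its epoch far too. Call an iteration $t$ *regular* if $t>M^2$ and its epoch is not far. For large $M$, far restarts are stray. By Eq. (8), only $O(\log^5t)$ of the first $t$ iterations lie in far epochs.

**Proposition 2** For large $M$, on $\mathcal E$ and for all large $n$,

$$|A(g_n)|+|p(g_n)|\lesssim(\log n)^{-1/4},\qquad\|g_n\|_n^2+F_n\lesssim(\log\log n)^{d+3},$$

and the coefficients of $P_{g_n}$ are $O(n^{-\iota})$. Along regular $n$, $X_n/w_n=H^{-1}z_n+o(1)$.

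The obstacle is that $x_ix_j$, $i\ne j$, vanishes on every batch centered at $\theta$. Mixed derivatives can be learned only from the movement of the iterates. The SA steps supply this movement at first, and the estimation error itself supplies it afterwards.

*Proof.* We prove by induction that

$$|A(g_t)|\le(\log t)^{-1/4}\qquad\text{for all }t\ge M.\tag{13}$$

Let $D_t\varphi$ be the vector of central difference quotients of $\varphi$ on batch $t$. Then $|D_t\varphi|\le|\varphi[t]|/c_t$.

**Step 1: starting the induction.** Let $t\in(M/2,M)$ be a restart that is not stray. Then $\rho_t+|D_th|\lesssim c_M$ and $a_t/c_t\asymp c_M$. Since $\eta\ge2$, the next iterate comes from Eq. (1). By Lemma 3 (i) the projection is inactive, so

$$X_{t+1}-X_t=(a_t/c_t)\zeta_t+O(c_M^3).$$

For $\varphi\in\mathcal H$ we have $D_s\varphi=\nabla\varphi(0)+A(\varphi)X_s+O(\|\varphi\|(\rho_s+c_s)^2)$. Subtracting the cases $s=t+1$ and $s=t$ gives

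$$c_M|A(\varphi)\zeta_t|\lesssim(|\varphi[t]|+|\varphi[t+1]|)/c_M+\|\varphi\|c_M^2\log M.$$

By Eq. (8) there are $O(M^{4\gamma}\log M)$ stray restarts in $(M/2,M)$. Deleting them changes the sum in Lemma 3 (ii) by $o(M)$. Squaring and summing over the other restarts,

$$|A(\varphi)|^2\lesssim(M^{4\gamma-1}+M^{-2\gamma}\log^2M)\|\varphi\|_M^2.$$

Hence $|A(g_t)|\lesssim M^{-\iota_0}\sqrt{\log t}$ for $t\ge M$ and a fixed $\iota_0>0$. For large $M$ this proves Eq. (13) up to $t=\exp(M^{\iota_0})$.

Now fix $n>\exp(M^{\iota_0})$ and assume Eq. (13) for $M\le t<n$. Put

$$L:=\log\log n,\qquad n_1:=\lceil e^{L^2}\rceil.$$

Then $\log M\le L/\iota_0$, so at most $e^{O(L)}$ of the first $n$ iterations are irregular. For $t\ge n_1$, any quantity $e^{O(L)}$ is $t^{o(1)}$, uniformly in $n$.

**Step 2: a preliminary rate.** Let $t+1\le n$ be a restart that is not far, with $t\ge M$. On $\mathscr B(0,1/\log t)$, Eqs. (8) and (13) give $\nabla^2S_t=-H+O((\log t)^{-1/4})$. The maximizer $X_{t+1}$ lies in this ball and is interior to $\mathbb X$, so $\nabla S_t(X_{t+1})=0$. Thus

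$$X_{t+1}=\big(H^{-1}+O((\log t)^{-1/4})\big)\nabla g_t(0).\tag{14}$$

Let $4M\le t\le n$, and let $s\in(t/2,t]$ lie outside the far epochs. Then $\rho_s\lesssim1/\log t$. With $u_{ij}$ the coefficients of $P_{g_t}$, Taylor's theorem and $c_s^{\ell+1}\lesssim s^{-1/2}$ give

$$c_s(D_sg_t)_i=\sum_{j\text{ odd}}u_{ij}c_s^j+O\Big(c_s\rho_s\big(|A(g_t)|+(\log t)^{-1/2}\big)+\sqrt{(\log t)/t}\Big).$$

Sum the squares over these $s$, and use Eq. (8) and the restricted form of Eq. (11). With the maximum taken over the same $s$,

$$|\nabla g_t(0)|\lesssim w_t\sqrt{\log t}+\big(|A(g_t)|+(\log t)^{-1/2}\big)\max_s\rho_s.\tag{15}$$

Put $B_t:=(w_t+Mt^{\gamma-1})\sqrt{\log t}$. For $2\le t\le5M$ we have $\rho_t\lesssim1\lesssim B_t$. For later $t$, Eq. (5) gives $|X_t-X_{t^\circ}|\lesssim Mt^{\gamma-1}\sqrt{\log t}$. So for $5M<t\le n$ outside the far epochs, Eqs. (13)–(15) yield

$$\rho_t/B_t\lesssim1+(\log M)^{-1/4}\max_s\rho_s/B_s,$$

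where $s$ runs over earlier indices $s\ge2$ outside the far epochs. For large $M$, induction gives $\rho_t\lesssim B_t$ at all these indices. Using Eq. (15) again, now with $|A(g_t)|\lesssim\sqrt{\log t}$, we obtain

$$\rho_s\lesssim w_s\sqrt{\log s}\quad(s\le n\text{ regular}),\qquad|\nabla g_t(0)|\lesssim w_t\log t\quad(n_1\le t\le n).\tag{16}$$

In particular, regular restarts are not stray. Also, $|X_s-X_{s^\circ}|\lesssim w_ss^{-1/4}$ for $s\ge n_1$.

For regular $s\le n$, each of $\rho_s^2$, $c_s^2\rho_s$, $c_s^{\ell+2}$ and $|r_s|$ is now $O(s^{-1/2-\iota})$. This uses $1/(2\beta)<\gamma<1/4$. So for $\varphi\in\mathcal H$ and $\varsigma\in\{0,\pm1\}$,

$$\begin{aligned}\varphi(X_s+\varsigma c_se_i)={}&P_\varphi(\varsigma c_se_i)+s^{-1/2}\big(\varsigma A(\varphi)X_s/w_s+\varsigma^{\ell+1}p(\varphi)\big)_i\\&+O\big(|\nabla\varphi(0)|\rho_s+\|\varphi\|s^{-1/2-\iota}\big).\end{aligned}\tag{17}$$

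For $\varphi=g_t$ with $n_1\le t\le n$ and $s\le t$, the remainder is $O(s^{-1/2-\iota}\log t)$.

**Step 3: the normal equations.** Put $R:=1+\max\{\rho_s/w_s:s\le n\text{ regular}\}$, so that $R\lesssim\sqrt{\log n}$. We claim that, for $n_1\le t\le n$,

$$[P_{g_t}-\hat P_t]_t\lesssim|A(g_t)|R+|p(g_t)|+t^{-\iota}.\tag{18}$$

By Eq. (11), it suffices to test against multiples $U$ of monomials, with $[U]_t=1$. Put $\Delta_s=U^\sharp[s]-U\langle s\rangle$. For regular $s\le t$, Eqs. (12) and (17) give

$$|\Delta_s|\lesssim w_t\rho_s+t^{-\iota_1}s^{-1/2}\sqrt{\log t}.$$

For the $t^{o(1)}$ other indices, $|\Delta_s|\lesssim t^{-\iota_1}$. Hence $\sum_{s\le t}|\Delta_s|^2\lesssim t^{-\iota}$. In particular, $\|V^\sharp\|_t\lesssim[V]_t$ for all $V\in\mathcal P$. After rescaling, Lemma 3 (iv) gives $\sum_{s\le t}\xi_s\cdot\Delta_s=O(t^{-\iota})$.

The normal equation for $S_t$ in the direction $U^\sharp$ is

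$$\langle S_t,U^\sharp\rangle_{\mathcal H}+\sum_{s\le t}(g_t[s]-r_s-\xi_s)\cdot U^\sharp[s]=0.$$

By Eq. (8) and the bounds just obtained, dropping the first term and replacing $U^\sharp[s]$ by $U\langle s\rangle$ costs $O(t^{-\iota})$. The normal equation for $\hat P_t$ then gives

$$\sum_{s\le t}(P_{g_t}-\hat P_t)\langle s\rangle\cdot U\langle s\rangle=\sum_{s\le t}\big(P_{g_t}\langle s\rangle-g_t[s]+r_s\big)\cdot U\langle s\rangle+O(t^{-\iota}).$$

For regular $s$, the bracket on the right is $O\big((|A(g_t)|R+|p(g_t)|)s^{-1/2}+s^{-1/2-\iota}\log t\big)$. For the other $s$ it is $O(\sqrt{\log t})$. Summing against the last bound in Eq. (12), with $\iota<\iota_1$, proves Eq. (18).

**Step 4: information in older batches.** Let $n_1\le t\le n$. By Eq. (18) and Lemma 3 (i), $[P_{g_t}]_t\le t^{o(1)}$. By Eq. (12), $|P_{g_t}\langle s\rangle|\lesssim s^{-1/2}t^{-\iota}$ for $s\le t^{1/2}$. So Eq. (17) with $\varsigma=1$ gives

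$$\sum_{\substack{t^{1/4}<s\le t^{1/2}\\s\text{ regular}}}\frac1s\,\big|A(g_t)X_s/w_s+p(g_t)\big|^2\lesssim\|g_t\|_t^2+1.\tag{19}$$

The weights $1/s$ here have a total of order $\log t$. Hence

$$|p(g_t)|\lesssim|A(g_t)|R+(1+\|g_t\|_t)/\sqrt{\log t}.\tag{20}$$

With Eqs. (8) and (18), this gives

$$[P_{g_t}]_t\lesssim L+|A(g_t)|R.\tag{21}$$

For regular $s\le n_1+\eta$, Eq. (16) gives $\rho_s/w_s\lesssim L$. For later regular $s\le n$, apply Eqs. (12)–(14) and (21) at $t=s^\circ-1$ to get $\rho_s/w_s\lesssim L+(\log M)^{-1/4}R$. Therefore $R\lesssim L$ for large $M$.

**Step 5: improving Eq. (8).** Put $\bar g_t:=g_t-g_t^{Q_1}$. Then $\|\bar g_t\|_t$ is the distance from $g_t$ to $Q_1$, so it is at most both $\|g_t\|_t$ and $\|P_{g_t}^\sharp\|_t$. Use Eq. (8) for $t<n_1$ and Eq. (21) for $t\ge n_1$. This gives

$$\|\bar g_t\|_t\lesssim L\quad(2\le t<n),\qquad\|\bar g_n\|_n\lesssim L(1+|A(g_n)|).$$

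There are at most $e^{O(L)}$ stray restarts up to time $n$. Regard their points $X_t$ as a separate design with one point per batch. Let $W_t'\le\tau^2$ be the corresponding scalars from the proof of Lemma 1, with $Q=\mathcal H$. Discarding data decreases the norm, so $\varphi(X_t)^2\le W_t'\|\varphi\|_{t-1}^2$. By Lemma 2, $\sum W_t'\lesssim\sum\log(1+W_t')\lesssim L^{d+1}$. Consequently,

$$\sum_{\text{stray }t\le n}\bar g_{t-1}(X_t)^2\lesssim L^{d+3}.$$

By Eq. (6), $|b_t^{Q_1}|^2\ge\lambda^2\rho_t^4/32-\bar g_{t-1}(X_t)^2$ at stray restarts. For $\varphi\in Q_1$ and regular $s$, Eq. (17) gives $|\varphi[s]|\lesssim\|\varphi\|Ls^{-1/2}$, so $T_n^{Q_1}\le e^{O(L)}$. Now Eq. (7) with $Q=Q_1$ gives $\|g_t^{Q_1}\|_t^2+F_t\lesssim L^{d+3}$ for $2\le t\le n$. Thus

$$F_n\lesssim L^{d+3},\qquad\|g_t\|_t^2\lesssim L^{d+3}(1+|A(g_t)|^2)\quad(n_1\le t\le n).\tag{22}$$

**Step 6: closing the induction.** For $n^{1/4}-\eta\le t<n$, Eqs. (13), (18), (20) and (22) give $[P_{g_t}-\hat P_t]_t\lesssim(\log n)^{-1/5}$. By Eq. (14) and $|z_s|\lesssim\sqrt L$,

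$$X_s/w_s=H^{-1}z_s+O((\log n)^{-1/5})\qquad(n^{1/4}<s\le n,\ s\text{ regular}).\tag{23}$$

Insert this in Eq. (19) with $t=n$, and write $A=A(g_n)$, $p=p(g_n)$. Adding the irregular indices to the resulting sum of $s^{-1}|AH^{-1}z_s+p|^2$ costs $o(|A|^2+|p|^2)$, because their weights total at most $e^{O(L)}n^{-1/4}$. Lemma 3 (iii), applied to each row, and Eq. (22) now give

$$(|A|^2+|p|^2)\log n\lesssim L^{d+3}(1+|A|^2)+|A|^2(\log n)^{3/5}.$$

For large $M$, and hence large $n$, it follows that $|A|^2+|p|^2\lesssim L^{d+3}/\log n$. This proves Eq. (13) at $t=n$ and completes the induction. The remaining claims follow from Eqs. (11) and (21)–(23). ∎

### 4.4 Finitely Many Far Restarts

**Proposition 3** For large $M$, on $\mathcal E$ only finitely many restarts are far.

*Proof.* Constants may now depend on $M$ and on the sample path. Let $q_s:=\sup\{|\varphi[s]|:\varphi\in Q_2,\ \|\varphi\|\le1\}$. By Eq. (17), $q_s\lesssim s^{-1/2-\iota}$ for regular $s$. Members of $Q_2$ are $O(\|\varphi\||x|^3)$, so $q_s\lesssim\rho_{s^\circ}^3$ in far epochs. Only finitely many other iterations exist. Hence $T_n^{Q_2}\lesssim1+F_n$.

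We first show that $\tilde g_n:=g_n-g_n^{Q_2}$ tends to zero in $\mathcal H$. Let $\pi_n$ be the $\mathcal H$-orthogonal projection of $g_n$ onto the finite-dimensional space $Q_2^\perp$. It has the same $P_\varphi$, $A(\varphi)$ and $p(\varphi)$ as $g_n$, and these determine it. By Proposition 2,

$$\|\pi_n\|\lesssim(\log n)^{-1/4},\qquad|\pi_n(x)|\lesssim n^{-\iota}+\|\pi_n\||x|^2\quad\text{on }\mathbb X^+.$$

Let $\varphi_n$ be the $\|\cdot\|_n$-orthogonal projection of $\pi_n$ onto $Q_2$. Then $\tilde g_n=\pi_n-\varphi_n$, and $\|\varphi_n\|^2\le\|\varphi_n\|_n^2=\sum_{s\le n}\pi_n[s]\cdot\varphi_n[s]$. So

$$\|\tilde g_n\|\le\|\pi_n\|+\sum_{s\le n}q_s|\pi_n[s]|.$$

Put $m_n=(\log n)^{1/8}$. For large $n$ the sum splits into three parts.

- The indices $s\le m_n$ contribute $O(m_n\|\pi_n\|)$.
- The regular indices $s>m_n$ contribute $O(m_n^{-\iota}\|g_n\|_n)$, by Cauchy-Schwarz and $|\pi_n[s]|\le|g_n[s]|+q_s\|g_n\|$.
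- The far epochs contribute $O(n^{-\iota}\log^5n+F_n\|\pi_n\|)$.

All three tend to zero by Proposition 2.

The value and gradient of $\tilde g_n$ at $0$ are those of $g_n$. Hence $|\tilde g_n(x)|\le O(n^{-\iota})+o(1)|x|^2$. All but finitely many stray restarts are far. By Eq. (6), all but finitely many of them therefore satisfy $|b_t^{Q_2}|\ge\lambda\rho_t^2/8$. Now Eq. (7) with $Q=Q_2$ gives

$$\|g_n^{Q_2}\|^2+F_n\lesssim1+\log(1+F_n).$$

So $F_n$ is bounded, and then so is $\|g_n\|$.

Suppose infinitely many restarts $t+1$ were far. Along them $\rho_{t+1}\to0$, because $F_n$ is bounded. Since $\|g_t\|$ is bounded and $A(g_t)\to0$, we would have $\nabla^2S_t=-H+o(1)$ on the segment from $0$ to $X_{t+1}$. As in Eq. (14), $\rho_{t+1}\lesssim|\nabla g_t(0)|\lesssim t^{-\iota}$. This contradicts $\rho_{t+1}>1/\log(t+1)$. ∎

*Proof of Theorem 1.* We have $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, all large $n$ are regular by Proposition 3. Proposition 2 then gives $\sqrt n\,c_nX_n=H^{-1}z_n+o(1)$. The pathwise rate follows from Lemma 3 (i). The conditional limit of $z_n$ from Section 4.2 gives Eq. (4), once $\sigma$ is restored. ∎

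### 4.5 Proof of Theorem 2

**The objective.** Choose $x_0\in\mathbb X$ and radii with $\varrho<\varrho_1<\varrho_2<|x_0|$. Polynomials times $G$ are dense in $C^j(\mathbb X^+)$, so some $f_0\in\mathcal H$ is as close to $h_0$ as we wish. Subtracting small multiples of the functions $x_iG$, we may assume $\nabla f_0(0)=0$.

Let $\vartheta$ be a smooth cutoff that equals one on $\mathscr B(0,\varrho_1)$ and vanishes outside $\mathscr B(0,\varrho_2)$. For a large integer $J$ put

$$f:=f_0+J\,G(x)\,(|x|/|x_0|)^{2J},\qquad h:=f_0+\vartheta\,(f-f_0).$$

As $J\to\infty$, $h\to f_0$ in $C^j$, while $f(x_0)\to\infty$. So for large $J$, $h$ is close to $h_0$, strongly concave, and maximized at $0$. Moreover,

$$h=f\ \text{ on }\mathscr B(0,\varrho_1),\qquad f(x_0)>1+\max_{\mathscr B(0,\varrho_1)}f.\tag{24}$$

The rest of the proof uses only Eq. (24) and $\varrho<\varrho_1$, so it also covers smaller radii.

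**The fit to $f$.** Put $\varrho':=\min\{\varrho/2,\varrho_1-\varrho\}$ and $V_n:=\#\{t\le n:|X_t|>\varrho'\}$. Here $S_t$ and $\|\cdot\|_t$ use all data available after Step 1 of iteration $t$.

If $t$ is large and $|X_t|\le\varrho'$, then every point sampled around $X_t$ lies in $\mathscr B(0,\varrho_1)$, where $h=f$. Apply Lemmas 1 and 2, treating each random point as its own batch. Almost surely,

$$\max_{t\le n}\|S_t-f\|_t^2=O(V_n+\log^{d+1}n).\tag{25}$$

Fix $\varepsilon\in(0,1)$ and suppose that $V_n\le n^{1-\varepsilon}$ for infinitely many $n$. We derive a contradiction along those $n$.

**Extrapolation.** Fix a cube $\mathcal C\subset\mathbb X\cap\mathscr B(0,\varrho/2)$, and cut it into $\lceil\log^3n\rceil^d$ equal cells. After each restart with $|X_t|\le\varrho'$, the random point has a density bounded below on $\mathcal C$. By Azuma's inequality and the Borel-Cantelli lemma, almost surely for all large $n$, the number of random points in each cell by iteration $n/2$ is within $n^{2/3}$ of its compensator. Along our subsequence, every cell therefore contains $n^{1-o(1)}$ points.

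Put $m=\lceil2\log n/\log\log n\rceil$. By Eq. (3), each $\varphi\in\mathcal H$ is within $n^{-1/2}\|\varphi\|$ on $\mathbb X$ of a function $GP$, where $P$ is a polynomial of degree less than $m$.

Markov's polynomial inequality gives $|\nabla P|\le Cm^2\sup_{\mathcal C}|P|$ on $\mathcal C$. So $|P|\ge\frac12\sup_{\mathcal C}|P|$ throughout some cell. Chebyshev's growth bound, applied on lines through the center of $\mathcal C$, gives $\sup_{\mathbb X}|P|\le C^m\sup_{\mathcal C}|P|$. Since $C^m=n^{o(1)}$, averaging over the points in that cell yields

$$\sup_{\mathbb X}|\varphi|\le n^{-1/2+o(1)}\|\varphi\|_t\qquad(\varphi\in\mathcal H,\ t\ge n/2).$$

With Eq. (25), $\sup_{\mathbb X}|S_t-f|\le n^{-\varepsilon/2+o(1)}<1/2$ for all $t\in[n/2,n]$. By Eq. (24), every restart in $(n/2+1,n]$ then lies outside $\mathscr B(0,\varrho_1)$. This forces $V_n\ge n/(2\eta)-2$, a contradiction. Hence, for every rational $\varepsilon\in(0,1)$, almost surely $V_n>n^{1-\varepsilon}$ for all large $n$. ∎

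## 5 CONCLUSIONS

Reusing past samples through a GP surrogate can improve the rate of KW type SA while keeping its exponent free of the dimension. SAwGP-simple comes arbitrarily close to the minimax exponent, with an explicit Gaussian limit, even though its kernel is misspecified. This depends on the samples contracting toward the maximizer. Random sampling at a fixed radius lets the surrogate extrapolate its model error, and can destroy convergence.

Theorem 1 has limits. It holds with probability $1-\delta$, and the thresholds $N_0$ and $M_0$ depend on the problem and may be very large. It assumes a unimodal objective, constant noise variance and exact maximization of the surrogate. We do not know whether convergence is almost sure for arbitrary offsets. The endpoint $\gamma=1/(2\beta)$ and finitely smooth objectives with several local maximizers also remain open.

## REFERENCES

Barthelmé, S., P.-O. Amblard, N. Tremblay, and K. Usevich. 2023. "Gaussian process regression in the flat limit". *The Annals of Statistics* 51(6):2471–2505.

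Bect, J., F. Bachoc, and D. Ginsbourger. 2019. "A supermartingale approach to Gaussian process based sequential design of experiments". *Bernoulli* 25(4A):2883–2919.

Bogunovic, I., and A. Krause. 2021. "Misspecified Gaussian process bandit optimization". In *Advances in Neural Information Processing Systems* 34.

Chen, H. 1988. "Lower rate of convergence for locating a maximum of a function". *The Annals of Statistics* 16(3):1330–1334.

Dong, K., J. Yang, and T. Ma. 2021. "Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature". *arXiv:2102.04168*.

Fabian, V. 1967. "Stochastic approximation of minima with improved asymptotic speed". *The Annals of Mathematical Statistics* 38(1):191–200.

Kiefer, J., and J. Wolfowitz. 1952. "Stochastic estimation of the maximum of a regression function". *The Annals of Mathematical Statistics* 23(3):462–466.

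Lai, T. L., and H. Robbins. 1981. "Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56:329–360.

Liu, C., M. Yin, and Y.-X. Wang. 2023. "No-regret linear bandits beyond realizability". In *Proceedings of the 39th Conference on Uncertainty in Artificial Intelligence*.

Maran, D., and C. Szepesvári. 2026. "Sharper guarantees for misspecified kernelized bandit optimization". *arXiv:2605.05967*.

Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal order of accuracy of search algorithms in stochastic optimization". *Problems of Information Transmission* 26(2):126–133.

Robbins, H., and S. Monro. 1951. "A stochastic approximation method". *The Annals of Mathematical Statistics* 22(3):400–407.

Smale, S., and D.-X. Zhou. 2003. "Estimating the approximation error in learning theory". *Analysis and Applications* 1(1):17–41.

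Steinwart, I., D. Hush, and C. Scovel. 2006. "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels". *IEEE Transactions on Information Theory* 52(10):4635–4643.

Vakili, S., K. Khezeli, and V. Picheny. 2021. "On information gain and regret bounds in Gaussian process bandits". In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

von Rohr, A., C. Vernade, and C. Fiedler. 2026. "A frequentist analysis of convergence and regret in local Bayesian optimization". *arXiv:2612.31563*.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The behavior and convergence of local Bayesian optimization". *arXiv:2305.15572*.

Yan, Y., H. Shen, and Z. Jiang. 2021. "Stochastic approximation with Gaussian process regression". In *Proceedings of the 2021 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Zhdanov, F., and Y. Kalnishkan. 2013. "An identity for kernel ridge regression". *Theoretical Computer Science* 473:157–178.
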